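# Robust Regression with Limited Observations: Minimax Rates for Every Feature Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

When only $p_0$ of the $p$ features of each example can be observed, existing regression algorithms trade consistency against robustness. Least squares algorithms converge but require well-behaved outcomes, while the least absolute deviations algorithm resists outliers but retains a bias. We ask whether both properties can be had together, and at what price. For multivariate linear models with conditionally symmetric errors and well-conditioned features, we determine the minimax rate of the prediction error in the sample size $T$ for every $p_0\ge2$. If a constant fraction of the errors may be arbitrarily large, the rate is $T^{-(2p_0-2)/(2p_0-1)}$ for $p_0\le p/2$ and $T^{-1}$ for $p_0>p/2$. We also obtain the exponent for every tail index below two; for Cauchy-type tails and $p_0\le p/2$, it is $(4p_0-2)/(4p_0-1)$. Two online algorithms attain these rates, one based on Padé approximation and the other on doubling a random half of the features. The lower bounds apply to all adaptive learners. If symmetry is weakened to a zero conditional median, one unobserved feature rules out consistency. If the symmetric errors are independent of the features, two observed features give the rate $T^{-1}$ up to logarithms.

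## 1. Introduction

Studies that record many outcomes and many features can seldom afford to measure all of them on each subject. The measurements that are taken may also contain gross errors, whose frequency and size differ from one kind of subject to another. Each difficulty has a standard remedy. Limited attribute observation (LAO) is handled by estimating a gradient without bias from a few coordinates, and outliers are handled by passing residuals through a bounded score function. The two remedies conflict, because a nonlinear score of an unbiased estimate is in general biased.

The conflict is visible in Sun & Yi (2024), whose learner observes $p_0$ of $p$ features and $q_0$ of $q$ outcomes per example. Their least squares algorithm is consistent for bounded outcomes, but deteriorates in their experiment with Cauchy outliers. Their least absolute deviations algorithm withstands these outliers, but its risk bound has a term proportional to $\sqrt{1-p_0/p}$ that does not vanish. In their Table 4, with $p_0=10$ and $p=20$, its prediction error stays near 30 while the sample size grows fivefold, against about 12.5 with all features.

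This suggests a question: *how fast can a learner converge if it must cope with both limited observations and outlying outcomes?* We answer it for errors that are symmetric given the features. The exponent of the optimal rate depends on $p_0$, and it jumps to the parametric value once a strict majority of the features is observed.

### 1.1. Related Works and Our Contributions

Regression under LAO was developed by Cesa-Bianchi et al. (2011) and Hazan & Koren (2012), and extended to multivariate outcomes by Sun & Yi (2024). These analyses assume bounded outcomes and no regression model. In that generality, Bullins et al. (2016) showed that the absolute loss cannot be learned to arbitrary precision.

With complete data, M-estimation handles symmetric errors without moment conditions (Huber, 1973). Rates of order $1/T$, up to logarithms, are known under oblivious outliers (Pesme & Flammarion, 2020; d'Orsi et al., 2021). Tajdini et al. (2026) obtain the optimal rates for centered errors of infinite variance, again with complete data. Recent works combine missing features with contamination of the missingness mechanism (Caramanis et al., 2026) or with Byzantine failures (Wu et al., 2026). We know of no earlier minimax rate for outlying outcomes under LAO. Table 1 compares the closest results.

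*Table 1.* Dependence on $T$ for fixed dimensions. The first two rows bound the excess $L_2$ and $L_1$ risks. The others concern the prediction error (3) with well-conditioned features, and $a\in[0,2)$ is the tail index in (2).

| Work | Features seen | Errors | Rate |
|---|---|---|---|
| Sun & Yi, Algorithm 1 | $p_0\ge2$ | bounded, no model | $O(T^{-1/2})$ |
| Sun & Yi, Algorithm 3 | $p_0\ge1$ | bounded, no model | $O(T^{-1/2}+\sqrt{1-p_0/p})$ |
| Pesme & Flammarion | all, Gaussian | independent outliers | $\tilde O(T^{-1})$ |
| Ours | $2\le p_0\le p/2$ | symmetric | $\Theta\big(T^{-\frac{4p_0-4+2a}{4p_0-2+a}}\big)$ |
| Ours | $p_0>p/2$ | symmetric | $\Theta(T^{-1})$ |
| Ours | $p_0<p$ | median zero | $\Theta(1)$ |
| Ours | $p_0\ge2$ | symmetric, independent | $O(T^{-1}\log^2T)$ |

Our contributions are the following.

- We give a robust and consistent online algorithm for every $p_0\ge2$, and a second one with the parametric rate for $p_0>p/2$.
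- We prove matching lower bounds in $T$. They hold even when the learner chooses its observations adaptively and knows the distribution of the features.
- We show that the answer changes completely if symmetry is weakened, or if independence is added.

Several ingredients come from earlier work. The sampling steps of Algorithm 1 are those of Hazan & Koren (2012) and Sun & Yi (2024). Hazan & Koren also estimate Taylor terms by products of independent estimates, and correcting a score for noisy features goes back to Stefanski (1989) and Nakamura (1990). Lemma A.2 is the classical two-point formula of Hermite (1878). Doubling a random half is familiar from half-sample replication (McCarthy, 1969) and dropout (Srivastava et al., 2014). He & Liang (2000) use symmetry of measurement errors to obtain consistent quantile estimates.

## 2. Preliminaries

Let $(x_t,y_t)$, $t=1,\dots,T$, be independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^q$, where

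$$y=W_0^{\mathsf T}x+\varepsilon,\qquad \|x\|\le1,\qquad \|W_0\|_F\le1. \tag{1}$$

Write $[n]=\{1,\dots,n\}$. For $a\in[0,2)$ and $\mu\in[0,1/p]$, let $\mathcal P(a,\mu)$ be the class of distributions (1) such that $\mathbb E(xx^{\mathsf T})\succeq\mu I$ and, for every $l\in[q]$, the law of $\varepsilon_l$ given $x$ is symmetric about zero with

$$\mathbb P(|\varepsilon_l|>r\mid x)\le r^{-a}/4\quad\text{for all }r\ge1. \tag{2}$$

With $a=0$, a quarter of the errors may be arbitrarily large. Cauchy-type tails correspond to $a=1$. The error law may depend on $x$, and its coordinates may be dependent. Other norm bounds and noise scales reduce to (1)–(2) by rescaling $x$ and $y$.

We measure performance by the prediction error

$$\mathcal E(W)=\mathbb E\|(W-W_0)^{\mathsf T}x\|^2. \tag{3}$$

The matrix $W_0$ also minimizes the centered $L_1$ risk $\mathbb E(\|W^{\mathsf T}x-y\|_1-\|y\|_1)$, and the excess of that risk is at most $\sqrt{q\,\mathcal E(W)}$.

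A learner processes the examples in turn and queries at most $p_0$ features and $q_0$ outcomes of each, where $2\le p_0\le p$ and $1\le q_0\le q$. Every query may depend on all earlier answers and on internal randomness. The output is any matrix $\hat W$. Define

$$\mathcal M_T(a,\mu)=\inf_{\text{learners}}\ \sup_{\mathcal P(a,\mu)}\mathbb E\,\mathcal E(\hat W).$$

For an index set $S$, the vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. We write $W_{j:}$ for the $j$th row of $W$.

Fix an even $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $K_m=\max_{0\le j\le2m}\|\zeta^{(j)}\|_\infty\ge1$. We use the smoothed Huber score $\psi(r)=\int_0^r\zeta(v/M)\,dv$ with threshold $M$. It is odd and 1-Lipschitz, and

$$|\psi(r)|\le\min\{|r|,2M\},\qquad |\psi^{(j+1)}(r)|\le K_mM^{-j}\,\mathbf 1\{|r|>M\}\quad(1\le j\le2m). \tag{4}$$

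## 3. Algorithms for Symmetric Errors

Both algorithms start at $W_1=0$, form a matrix $\breve G_t$ from example $t$, and update

$$W_{t+1}=\frac{W_t-\eta_t\breve G_t}{\max\{1,\|W_t-\eta_t\breve G_t\|_F\}}. \tag{5}$$

We use two schedules, with $V$ specified in the theorems.

- The *constant schedule* sets $\eta_t=2/\sqrt{VT}$ and returns $\hat W=T^{-1}\sum_tW_t$.
- The *decreasing schedule*, for $\mu>0$, sets $\eta_t=8/\{\mu(t+1)\}$ and returns $\hat W=\sum_ttW_t/\sum_tt$, following Lacoste-Julien et al. (2012).

### 3.1. Padé-corrected Regression

Let $u=W^{\mathsf T}x$. From $m$ sampled features one can estimate any polynomial of degree $m$ in $u_l$ without bias. The obvious substitute for $\psi(y_l-u_l)$ is its Taylor polynomial, whose remainder is of order $M^{-m}$. However, the substitute need not be close to the score. What matters is that its mean is nearly zero at $W=W_0$, and under symmetric errors this can be arranged to twice the order. The appropriate coefficients are

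$$c_j=2^j\binom mj\frac{(2m-j)!}{(2m)!}=\frac1{j!}\prod_{i=0}^{j-1}\frac{2m-2i}{2m-i}\le\frac1{j!},\qquad 0\le j\le m.$$

They form the numerator of the diagonal Padé approximant of $e^{2z}$.

**Algorithm 1** Multivariate Padé-corrected Regression

**Initialize:** $m\in[p_0-1]$, $M\ge2K_m$, $W_1=0$. **For** $t=1,\dots,T$:

1. Draw uniform subsets $\mathcal O\subseteq[q]$ of size $q_0$ and $\mathcal I\subseteq[p]$ of size $p_0-m$.
2. For each $i\in[m]$, draw $j_i$ with $\mathbb P(j_i=j)=\|W_{t,j:}\|^2/\|W_t\|_F^2$. Set $\hat u^{(i)}=x_{t,j_i}\|W_t\|_F^2\,W_{t,j_i:}^{\mathsf T}/\|W_{t,j_i:}\|^2$, or $\hat u^{(i)}=0$ if $W_t=0$.
3. For $l\in\mathcal O$, set $\phi_l=-\sum_{j=0}^m(-1)^jc_j\,\psi^{(j)}(y_{t,l})\prod_{i=1}^j\hat u^{(i)}_l$.
4. Apply (5) with $\breve G_t=\frac{pq}{(p_0-m)q_0}\,x_{t,\mathcal I}\,\phi_{\mathcal O}^{\mathsf T}$.

**Return:** $\hat W$.

The draws within a round are independent. When $|y_{t,l}|\le M$, Step 3 gives $\phi_l=\hat u_l^{(1)}-y_{t,l}$, the least squares residual used by Sun & Yi (2024). Only large outcomes are treated differently.

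**Theorem 3.1.** *Let the distribution belong to $\mathcal P(a,\mu)$, and let $\hat W$ be the output of Algorithm 1. Put $\Lambda=\frac{36pq^2}{(2-a)(p_0-m)q_0}$ and $V=\Lambda M^{2-a}$.*

*(a). If $\mu T\ge\Lambda$, the decreasing schedule with $M=2K_m(\mu T/\Lambda)^{1/(4m+2+a)}$ gives*

$$\mathbb E\,\mathcal E(\hat W)\le257K_m^2\left(\frac{\Lambda}{\mu T}\right)^{\frac{4m+2a}{4m+2+a}}.$$

*(b). If $T\ge\Lambda$, the constant schedule with $M=2K_m(T/\Lambda)^{1/(8m+2+3a)}$ gives, even for $\mu=0$,*

$$\mathbb E\,\mathcal E(\hat W)\le17K_m\left(\frac{\Lambda}{T}\right)^{\frac{4m+2a}{8m+2+3a}}.$$

Thus two features and one outcome per example suffice for consistency, with no moment condition on the errors. On this class the excess $L_1$ risk also tends to zero.

### 3.2. Half-sampling Regression

Split $[p]$ into two parts, and let $S$ be one of them, chosen by a fair coin. Then $2x_S-x$ is symmetric given $x$. Replacing $x$ by $2x_S$ therefore adds one more symmetric error to the residual, which an odd score tolerates without bias. At least one further feature is needed to multiply the score. When $p=2p_0-1$, that feature must also enter the residual.

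**Algorithm 2** Multivariate Half-sampling Regression

**Initialize:** $p_0>p/2$, $d=\max\{1,p_0-\lceil p/2\rceil\}$, $M\ge4$, $W_1=0$. **For** $t=1,\dots,T$:

1. Draw independent uniform subsets $\mathcal O\subseteq[q]$ of size $q_0$ and $\mathcal I\subseteq[p]$ of size $d$.
2. Set $S_0=\mathcal I$ if $p=2p_0-1$, and $S_0=\emptyset$ otherwise. Split $[p]\setminus S_0$ by a fixed rule into parts $S_+$ and $S_-$ whose sizes differ by at most one.
3. Draw a fair sign $\sigma$ and set $\tilde x=x_{t,S_0}+2x_{t,S_\sigma}$.
4. For $l\in\mathcal O$, set $\phi_l=\psi\big((W_t^{\mathsf T}\tilde x)_l-y_{t,l}\big)$.
5. Apply (5) with $\breve G_t=\frac{pq}{dq_0}\,x_{t,\mathcal I}\,\phi_{\mathcal O}^{\mathsf T}$.

**Return:** $\hat W$.

The observed features are those in $\mathcal I\cup S_\sigma$, and there are at most $p_0$ of them.

**Theorem 3.2.** *Let the distribution belong to $\mathcal P(0,\mu)$, and let $\hat W$ be the output of Algorithm 2. Put $V=4M^2pq^2/(dq_0)$.*

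*(a). If $p_0>\lceil p/2\rceil$ and $M=4$, the constant schedule gives $\mathbb E\,\mathcal E(\hat W)\le8\sqrt{V/T}$. If also $\mu>0$, the decreasing schedule gives $\mathbb E\,\mathcal E(\hat W)\le64V/(\mu T)$.*

*(b). If $p=2p_0-1$, $\mu>0$ and $M=\max\{4,K_1^{1/2}\mu^{-1/4}\}$, the decreasing schedule gives $\mathbb E\,\mathcal E(\hat W)\le64V/(\mu T)$.*

## 4. Lower Bounds for Symmetric Errors

Neither the exponents of Theorem 3.1 nor the majority condition of Theorem 3.2 is an artifact of the algorithms.

**Theorem 4.1.** *There is $c>0$, depending only on $p$, such that the following hold for all $T\ge1$, $a\in[0,2)$ and $\mu\in[0,1/p]$. They remain true if the learner sees all outcomes and knows the distribution of $x$.*

*(a). If $p_0\le p/2$, then $\mathcal M_T(a,\mu)\ge c\,T^{-\frac{4p_0-4+2a}{4p_0-2+a}}$.*

*(b). If $p_0\le p/3$, then $\mathcal M_T(a,0)\ge c\,T^{-\frac{4p_0-4+2a}{8p_0-6+3a}}$.*

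*(c). For every $p_0$, $\mathcal M_T(a,\mu)\ge c/T$.*

Part (c) is the usual parametric bound. For (a) and (b), we let the outlier distribution depend on a parity of the features, so that it almost cancels a change of $W_0$ in everything the learner can observe.

Taking $m=p_0-1$ in Theorem 3.1, and noting that $\mathcal P(a,\mu)\subseteq\mathcal P(0,\mu)$, we obtain the main result.

**Corollary 4.2.** *Fix $p,q,p_0,q_0$, $a\in[0,2)$ and $\mu\in(0,1/p]$. As $T\to\infty$,*

$$\mathcal M_T(a,\mu)\asymp\begin{cases}T^{-\frac{4p_0-4+2a}{4p_0-2+a}},&2\le p_0\le p/2,\\ T^{-1},&p_0>p/2.\end{cases}$$

*Moreover, $\mathcal M_T(a,0)\asymp T^{-\frac{4p_0-4+2a}{8p_0-6+3a}}$ for $2\le p_0\le p/3$.*

For example, take $p=20$, $\mu>0$ and $a=0$. Budgets of $2,3,\dots,10$ features give the rates $T^{-2/3},T^{-4/5},\dots,T^{-18/19}$, and eleven features give $T^{-1}$. The outcome budget $q_0$ never affects the exponent.

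## 5. Other Error Models

With complete data, least absolute deviations needs only a zero conditional median and a density bounded below near it. Under LAO this is insufficient. The next result is in the spirit of Bullins et al. (2016), with the conditional median required to be exactly linear.

**Proposition 5.1.** *Let $p_0<p$. There are two distributions of the form (1), with $\mathbb E(xx^{\mathsf T})=I/p$, on one of which any given learner has $\mathbb E\,\mathcal E(\hat W)\ge c$, where $c>0$ depends only on $p$. Under both, each error is bounded by 1, has conditional median zero, and has conditional density at least $1/2$ on $[-1/4,1/4]$.*

In the other direction, the polynomial slowdown in Corollary 4.2 requires errors whose law depends on the features.

**Proposition 5.2.** *Let $\mu>0$ and $T\ge2$. There is a learner with $p_0=2$ and $q_0=1$ such that $\mathbb E\,\mathcal E(\hat W)\le C(\log T)^2/T$ for every distribution in $\mathcal P(0,\mu)$ under which each $\varepsilon_l$ is independent of $x$. Here $C$ depends only on $p$, $q$ and $\mu$.*

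## 6. Discussion

Under conditionally symmetric errors, robustness and consistency are compatible with as few as two features per example. For well-conditioned features, their joint cost is an explicit power of $T$ up to half of the features, and a constant factor beyond that.

The bounds match in $T$ only, and we do not claim that the dependence on $p$, $q$ or $\mu$ is optimal. For $\mu=0$ we have proved a matching lower bound only when $p_0\le p/3$. We have not determined whether the logarithms in Proposition 5.2 are necessary. Finally, the algorithms are tuned using $a$, $\mu$ and the noise scale, and their numerical performance remains to be studied.

# Supplementary Material

## A. Technical Proofs

### A.1. Proofs of Theorems 3.1 and 3.2

We use two lemmas, proved in Section A.3. The bracket $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

**Lemma A.1.** *Suppose that, for every $t$,*

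$$\mathbb E(\langle\breve G_t,W_t-W_0\rangle\mid W_t)\ge\tfrac14\mathcal E(W_t)-\beta,\qquad \mathbb E(\|\breve G_t\|_F^2\mid W_t)\le V. \tag{6}$$

*Then $\mathbb E\,\mathcal E(\hat W)$ is at most $4\beta+8\sqrt{V/T}$ under the constant schedule, and at most $8\beta+64V/(\mu T)$ under the decreasing schedule.*

**Lemma A.2.** *For every odd $F\in C^{2m+1}(\mathbb R)$ and every $u\in\mathbb R$,*

$$\sum_{j=0}^mc_j(-u)^jF^{(j)}(u)=\frac1{(2m)!}\int_0^u(v^2-u^2)^mF^{(2m+1)}(v)\,dv.$$

In the next two proofs we condition on $W_t=W$, which is independent of example $t$, and drop the index $t$. Put $u=W^{\mathsf T}x$, $u^0=W_0^{\mathsf T}x$ and $\Delta=u-u^0$, so that $\|u\|,\|u^0\|\le1$. For fixed $x$ and $l$, define

$$F(v)=\mathbb E\{\psi(v+\varepsilon_l)\mid x\}=\mathbb E\{\psi(v-\varepsilon_l)\mid x\}.$$

This function is odd by symmetry. It can be differentiated under the expectation because $\psi$ and its derivatives are bounded.

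*Proof of Theorem 3.1.* We verify (6). Define $\phi_l$ by Step 3 for all $l\in[q]$. The sampling probabilities give

$$\mathbb E(\hat u^{(i)}\mid x,y)=u,\qquad \mathbb E(\|\hat u^{(i)}\|^2\mid x,y)\le\|W\|_F^2\|x\|^2\le1.$$

Let $\Gamma(v)=\sum_{j=0}^mc_j(-u_l)^jF^{(j)}(v)$. Independence of the draws yields

$$\mathbb E(\phi_l\mid x)=-\Gamma(u^0_l),\qquad \mathbb E\langle\breve G,W-W_0\rangle=\sum_l\mathbb E\{\Delta_l\,\mathbb E(\phi_l\mid x)\}. \tag{7}$$

For $|v|\le1$ and $1\le j\le2m$, the bounds (2) and (4), together with $M\ge2$, give

$$F'(v)\ge\tfrac34,\qquad |F^{(j+1)}(v)|\le\tfrac14K_mM^{-j}(M-1)^{-a}.$$

Since $M\ge2K_m$ and $c_j\le1/j!$, it follows that $\Gamma'(v)\ge\frac34-\frac{e-1}8\ge\frac12$ on $[-1,1]$. Also, Lemma A.2 and $(M-1)^{-a}\le4M^{-a}$ give $|\Gamma(u_l)|\le K_mM^{-2m-a}|u_l|$. Therefore

$$\begin{aligned}-\Delta_l\Gamma(u_l^0)&=\Delta_l\{\Gamma(u_l)-\Gamma(u_l^0)\}-\Delta_l\Gamma(u_l)\\&\ge\tfrac12\Delta_l^2-K_mM^{-2m-a}|u_l||\Delta_l|\\&\ge\tfrac14\Delta_l^2-K_m^2M^{-4m-2a}u_l^2.\end{aligned}$$

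Substituting in (7) proves the first condition of (6) with $\beta=K_m^2M^{-4m-2a}$.

For the second condition, averaging over $\mathcal I$ and $\mathcal O$ gives

$$\mathbb E\|\breve G\|_F^2\le\frac{pq}{(p_0-m)q_0}\,\mathbb E\|\phi\|^2.$$

Let $s_l=\mathbb E\{(\hat u_l^{(1)})^2\mid x,y\}$, so that $\sum_ls_l\le1$. For $1\le j\le m$ we have $|\psi^{(j)}|\le1$ and $\sum_ls_l^j\le1$. Hence the $j$th term of $\phi$ has root mean square norm at most $1/j!$. For the term $j=0$, use $|\psi(y_l)|\le|u_l^0|+\min\{|\varepsilon_l|,2M\}$ and

$$\mathbb E\min\{\varepsilon_l^2,4M^2\}\le1+\frac12\int_1^{2M}r^{1-a}dr\le\frac{4M^{2-a}}{2-a}.$$

By Minkowski's inequality,

$$(\mathbb E\|\phi\|^2)^{1/2}\le e+2\sqrt{\frac{qM^{2-a}}{2-a}}\le6\sqrt{\frac{qM^{2-a}}{2-a}}.$$

Thus (6) holds with $V=\Lambda M^{2-a}$, and Lemma A.1 applies.

(a). With the stated $M$, the terms $8\beta$ and $64V/(\mu T)$ are at most $1$ and $256K_m^2$ times the stated power of $\Lambda/(\mu T)$, respectively.

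(b). With the stated $M$, the terms $4\beta$ and $8\sqrt{V/T}$ are at most $1$ and $16K_m$ times the stated power of $\Lambda/T$, respectively. □

*Proof of Theorem 3.2.* Since $|\psi|\le2M$, the second condition of (6) holds with the stated $V$. By Lemma A.1, it suffices to verify the first with $\beta=0$.

Put $v=W^{\mathsf T}(x_{S_+}-x_{S_-})$, so that $|v_l|\le1$ and $W^{\mathsf T}\tilde x-y=\Delta+\sigma v-\varepsilon$. Because $F(v_l)+F(-v_l)=0$,

$$\mathbb E(\phi_l\mid x,\mathcal I)=\frac{F(\Delta_l+v_l)+F(\Delta_l-v_l)}2=\omega_l\Delta_l,$$

where

$$\omega_l=\int_0^1\frac{F'(\tau\Delta_l+v_l)+F'(\tau\Delta_l-v_l)}2\,d\tau.$$

All arguments of $F'$ lie in $[-3,3]$, where $F'\ge3/4$ since $M\ge4$. So $\omega_l\ge3/4$. Moreover,

$$\mathbb E\langle\breve G,W-W_0\rangle=\mathbb E\Big\{\frac pd\sum_l\sum_{i\in\mathcal I}x_i(W-W_0)_{il}\,\omega_l\Delta_l\Big\}. \tag{8}$$

(a). Here $\omega_l$ does not depend on $\mathcal I$. Hence (8) equals $\mathbb E\sum_l\omega_l\Delta_l^2\ge\frac34\mathcal E(W)$.

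(b). Let $\omega_l^0=\int_0^1F'(\tau\Delta_l)\,d\tau\ge3/4$, which does not depend on $\mathcal I$. With $\omega_l^0$ in place of $\omega_l$, expression (8) is at least $\frac34\mathcal E(W)$. Taylor's theorem and (4) give $|\omega_l-\omega_l^0|\le\frac12\|F'''\|_\infty\le K_1/(2M^2)\le\sqrt\mu/2$. The replacement therefore changes (8) by at most

$$\frac{\sqrt\mu}2\,\mathbb E\sum_{l\in[q]}\sum_{i\in[p]}|x_i|\,|(W-W_0)_{il}|\,|\Delta_l|\le\frac{\sqrt\mu}2\|W-W_0\|_F\,\mathbb E\|\Delta\|\le\frac12\mathcal E(W),$$

where the last step uses $\mu\|W-W_0\|_F^2\le\mathcal E(W)$. □

### A.2. Proof of Theorem 4.1

From here on, $C$ denotes constants depending only on $p$, unless stated otherwise. The first lemma is Le Cam's two-point method (Tsybakov, 2009, Chapter 2), adapted to our query model.

**Lemma A.3.** *Let $P_0$ and $P_1$ have the form (1), with the same law of $x$ and with coefficients satisfying $\mathbb E\|(W^{(1)}-W^{(0)})^{\mathsf T}x\|^2=\theta^2$. Let $\chi^2_J$ be the $\chi^2$-divergence of the law of $(x_J,y)$ under $P_1$ from its law under $P_0$. If $T\sum_{|J|=p_0}\chi_J^2\le1/2$, then every learner has $\mathbb E\,\mathcal E(\hat W)\ge\theta^2/8$ under $P_0$ or under $P_1$.*

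Let $p_0\le p/2$, and set $m=p_0-1$, $n=2m+1$ and $b=1/(6p^2)$. Let $z$ be uniform on $\{\pm1\}^n$, and put $u(z)=b\sum_iz_i$. Let $g$ be the density of a sum of $n$ independent uniform variables on $[-b,b]$. Then $|u(z)|\le1/2$, and $g$ is even and supported in $[-1/2,1/2]$.

The second lemma says that a shift of $g$ can be compensated by even functions, up to an unobservable term and a small remainder.

**Lemma A.4.** *For $M\ge4$ and $0<\theta\le1/2$, there are functions $h_z$, $Q_z$ and $\rho$ on $\mathbb R$ such that*

$$\tfrac12\{g(r-\theta)-g(r+\theta)\}+h_z(r)=Q_z(u(z)+r)+\rho(r)\quad\text{for all }z,r, \tag{9}$$

*with the following properties.*

*(a). Each $h_z$ is even and integrates to zero.*

*(b). Both $h_z$ and $\rho$ vanish outside $[-3M,3M]$, with $|h_z|\le C\theta M^{2m-1}$ and $|\rho|\le C\theta M^{-2}$.*

*(c). For each fixed $y\in\mathbb R$ and each $J\subseteq[n]$ with $|J|\le m$, $\mathbb E\{Q_z(y)\mid z_J\}=0$.*

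*Proof of Theorem 4.1.* We may take $q=1$, setting all further outcomes to zero. We first construct two conditional laws of $y$, which serve for both (a) and (b). For $M\ge4$, let

$$\varphi(r)=\frac{e^{-|r|/M}}{2M},\qquad\alpha=\frac{M^{-a}}8,\qquad g_*=(1-\alpha)g+\alpha\varphi,\qquad\theta=c_0M^{-2m-a}.$$

A shift of at most 1 changes $\varphi$ by a factor in $[3/4,4/3]$. Also, $\mathbf 1\{|r|\le3M\}\le2e^3M\varphi(r)$. By Lemma A.4(b), we can therefore fix $c_0\in(0,1/(6p)]$, depending only on $p$, so that

$$|h_z|\le\alpha\varphi/4. \tag{10}$$

Let $s$ be a fair sign independent of $z$. Writing $r=y-u(z)$, define

$$\begin{aligned}f_1(y\mid z,s)&=g_*(r-s\theta),\\ f_0(y\mid z,s)&=\tfrac12\{g_*(r-\theta)+g_*(r+\theta)\}-(1-\alpha)s\,h_z(r).\end{aligned}$$

Both integrate to one, and (10) gives

$$f_0(y\mid z,s)\ge\alpha\varphi(r)/2\ge\alpha\varphi(y)/3. \tag{11}$$

So both are densities. The density $f_0$ is symmetric about $u(z)$, and $f_1$ is symmetric about $u(z)+\theta s$. In each case the density of the error is at most $2\alpha\varphi$ outside $[-1,1]$. Its tail at $t\ge1$ is thus at most $M^{-a}e^{-t/M}/4\le t^{-a}/4$, because $v^ae^{-v}\le1$ for $v>0$. This verifies (2).

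By (9),

$$f_1-f_0=s\{(1-\alpha)Q_z(y)+\rho_*(r)\}, \tag{12}$$

where $\rho_*(r)=(1-\alpha)\rho(r)+\frac\alpha2\{\varphi(r-\theta)-\varphi(r+\theta)\}$. Lemma A.4(b) and $|\varphi'|=\varphi/M$ give

$$|\rho_*(y-u(z))|\le C\theta M^{-1}\varphi(y). \tag{13}$$

(a). Since $p\ge n+1$, we can take $x=(z,s,z')/\sqrt p$, where $z'$ consists of further independent fair signs. Then $\|x\|=1$ and $\mathbb E(xx^{\mathsf T})=I/p$. The centers $u(z)$ and $u(z)+\theta s$ are linear in $x$, with coefficient vectors of norm at most one. Hence $f_0$ and $f_1$ define members of $\mathcal P(a,\mu)$ with separation $\theta^2$.

Let $|J|=p_0$, and average (12) over the unobserved features. If $J$ omits $s$, the average is zero. Otherwise $J$ contains at most $m$ coordinates of $z$, and the term $Q_z$ disappears by Lemma A.4(c). In either case, (11) and (13) yield

$$\chi_J^2\le\int\frac{C\theta^2M^{-2}\varphi(y)^2}{\alpha\varphi(y)}\,dy\le C\theta^2M^{a-2}\le CM^{-(4m+2+a)}. \tag{14}$$

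Take $M=C'T^{1/(4m+2+a)}$, with $C'\ge4$ large enough in terms of $p$. Lemma A.3 then gives the lower bound $\theta^2/8\ge cT^{-(4m+2a)/(4m+2+a)}$.

(b). We now also conceal $s$. Let $v_1,\dots,v_{p_0}$ be independent of each other and of $(z,s)$, with density proportional to $\zeta^2$. Put $v_{p_0+1}=-\sum_{i\le p_0}v_i$. With $\gamma=6p\theta\le1$, define

$$\xi=v+\gamma s\mathbf 1\in\mathbb R^{p_0+1},\qquad x=(z,\xi,0)/(3p).$$

This is possible because $n+p_0+1=3p_0\le p$. We have $\|\xi\|\le3(p_0+1)\le2p$, so $\|x\|\le1$.

Since $\mathbf 1^{\mathsf T}\xi=(p_0+1)\gamma s$, the quantity $\theta s$ is linear in $x$, with weight $1/\{2(p_0+1)\}$ on each coordinate of the second block. The quantity $u(z)$ has weight $3pb=1/(2p)$ on each coordinate of the first block. Hence $f_0$ and $f_1$ define members of $\mathcal P(a,0)$, again with separation $\theta^2$.

If $J$ contains no coordinate of $\xi$, then $\chi_J^2=0$, because (12) is odd in $s$. Otherwise $J$ contains at most $m$ coordinates of $z$. Let $\lambda_\pm$ be the densities of the observed part of $\xi$ given $s=\pm1$. Conditionally on the observed part of $z$, consider the joint density of $y$ and the observed part of $\xi$. By Lemma A.4(c) and (13), its two versions differ by at most $C|\lambda_+-\lambda_-|\,\theta M^{-1}\varphi(y)$. By (11), the version under $f_0$ is at least $(\lambda_++\lambda_-)\alpha\varphi(y)/6$. Thus

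$$\chi_J^2\le C\theta^2M^{a-2}\int\frac{(\lambda_+-\lambda_-)^2}{\lambda_++\lambda_-}\le C\theta^2M^{a-2}\int\big(\sqrt{\lambda_+}-\sqrt{\lambda_-}\big)^2.$$

Any $p_0$ coordinates of $v$ are an invertible linear image of $(v_1,\dots,v_{p_0})$. The square root of their density is therefore Lipschitz and compactly supported, and the last integral is at most $C\gamma^2$. Observing fewer coordinates can only decrease this Hellinger distance.

It follows that $\chi_J^2\le C\theta^4M^{a-2}\le CM^{-(8m+2+3a)}$. Taking $M=C'T^{1/(8m+2+3a)}$ in Lemma A.3 proves (b).

(c). Let $x$ be uniform on $\{\pm p^{-1/2}\}^p$. Let $\varepsilon\sim N(0,1/4)$ be independent of $x$; it satisfies (2) by Chebyshev's inequality. Compare $y=\varepsilon$ with $y=\theta\sqrt p\,x_1+\varepsilon$. Then $\chi_J^2\le e^{4\theta^2}-1$, so Lemma A.3 applies with $\theta$ a small multiple of $T^{-1/2}$. □

### A.3. Proofs of Lemmas A.1–A.4 and Propositions 5.1–5.2

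*Proof of Lemma A.1.* Put $D_t=\mathbb E\|W_t-W_0\|_F^2\le4$ and $E_t=\mathbb E\,\mathcal E(W_t)$. The projection in (5) does not increase the distance to $W_0$, so (6) gives

$$\tfrac12E_t\le(D_t-D_{t+1})/\eta_t+2\beta+\eta_tV. \tag{15}$$

For the constant schedule, averaging over $t$ yields $T^{-1}\sum_tE_t\le4\beta+8\sqrt{V/T}$.

For the decreasing schedule, use $E_t\ge\mu D_t$ in (15) to obtain

$$\tfrac14E_t\le\frac\mu8\{(t-1)D_t-(t+1)D_{t+1}\}+2\beta+\frac{8V}{\mu(t+1)}.$$

Multiply by $t$ and sum. The first term telescopes to a nonpositive quantity, so $\sum_ttE_t/\sum_tt\le8\beta+64V/(\mu T)$. Convexity of $\mathcal E$ completes both cases. □

*Proof of Lemma A.2.* Let

$$\kappa(v)=\frac{(v^2-u^2)^m}{(2m)!},\qquad L(v)=\sum_{j=0}^{2m}(-1)^j\kappa^{(2m-j)}(v)F^{(j)}(v).$$

The derivative telescopes to $L'=\kappa F^{(2m+1)}$. Since $\kappa$ is even and $F$ is odd, $L(0)=0$. The expansion $\kappa(u+h)=h^m(2u+h)^m/(2m)!$ shows that $\kappa^{(2m-j)}(u)$ equals $c_ju^j$ for $j\le m$ and vanishes for $j>m$. Thus $L(u)$ is the left side of the identity. □

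*Proof of Lemma A.3.* We may show the learner all of $y$ and require it to query exactly $p_0$ distinct features per example. Condition on its internal randomness and on the earlier rounds. Its queries in the current round then follow a deterministic rule, and the event that it queries exactly the set $J$ is determined by $(x_J,y)$.

Under either hypothesis, the law of the record $(J,x_J,y)$ therefore consists of the marginal laws of $(x_J,y)$ restricted to these events. Its $\chi^2$-divergence, and hence its Kullback–Leibler divergence, is at most $\sum_J\chi_J^2$. By the chain rule and Pinsker's inequality, the two laws of the complete record are within total variation distance $1/2$.

For any matrix, the prediction errors under the two hypotheses sum to at least $\theta^2/2$. So the two expected errors sum to at least $\theta^2/4$. □

*Proof of Lemma A.4.* Let $\delta A(r)=A(r+b)-A(r-b)$ and $\Pi(z)=\prod_iz_i$. Then

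$$\delta^nA(r)=\sum_{\sigma\in\{\pm1\}^n}\Pi(\sigma)\,A\Big(r+b\sum_i\sigma_i\Big).$$

In the sense of distributions, $\delta^nA=(2b)^n\,g*A^{(n)}$. Consider the odd function

$$H(r)=\frac{r^{2m}\operatorname{sign}(r)}{2(2b)^n(2m)!}.$$

Its $n$th derivative is $(2b)^{-n}$ times the unit mass at zero, so $\delta^nH=g$. Consequently $A_0(r)=H(r-\theta)-H(r+\theta)$ is even and satisfies

$$\delta^nA_0(r)=g(r-\theta)-g(r+\theta). \tag{16}$$

*Truncation.* Set $A(r)=\zeta(r/M)\{A_0(r)-\bar A\}$, where $\bar A$ is the average of $A_0$ with weight $\zeta(r/M)$. Then $A$ is even, is supported in $[-2M,2M]$, and has integral zero.

From $A_0(r)=-\int_{-\theta}^\theta H'(r+v)\,dv$ we obtain $|A_0|\le C\theta M^{2m-1}$ on $[-3M,3M]$. Likewise, $|A_0^{(j)}(r)|\le C\theta M^{2m-1-j}$ for $1\le|r|\le3M$ and $0\le j\le n$, the derivatives of order $j\ge2m$ being zero there. Leibniz's rule gives

$$|A|\le C\theta M^{2m-1}\ \text{ on }\mathbb R,\qquad|A^{(n)}(r)|\le C\theta M^{-2}\ \text{ for }|r|\ge1. \tag{17}$$

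Define $\rho=\frac12\delta^n(A_0-A)$. It vanishes for $|r|\le M-1/2$, since $A_0-A$ is constant on $[-M,M]$. For $|r|>M-1/2$, the right side of (16) is zero, so $\rho=-\frac12\delta^nA$. By (17), this is at most $C\theta M^{-2}$ in absolute value, and it vanishes for $|r|>3M$.

*The unobservable term.* Define

$$Q_z(y)=\Pi(z)\sum_{S\subseteq[n],\,|S|\le m}(-1)^{|S|}A\Big(y-2b\sum_{i\in S}z_i\Big).$$

If $|J|\le m$ and $|S|\le m$, some index of $[n]$ lies outside $S\cup J$. Averaging over that coordinate of $z$ annihilates the term indexed by $S$. This proves (c).

*Even and odd parts.* Encode $S$ by the sign vector $\sigma$ that equals $-1$ exactly on $S$. Then

$$Q_z(u(z)+r)=\Pi(z)\sum_{\sigma\text{ with at most }m\text{ minus signs}}\Pi(\sigma)\,A(r+b\,\sigma^{\mathsf T}z).$$

Because $n=2m+1$, exactly one of $\sigma$ and $-\sigma$ occurs in this sum, and $\Pi(-\sigma)=-\Pi(\sigma)$. Since $A$ is even,

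$$Q_z(u(z)+r)-Q_z(u(z)-r)=\Pi(z)\sum_{\sigma\in\{\pm1\}^n}\Pi(\sigma)A(r+b\,\sigma^{\mathsf T}z)=\delta^nA(r),$$

where the last step substitutes $\sigma_iz_i$ for $\sigma_i$.

Set $h_z(r)=\frac12\{Q_z(u(z)+r)+Q_z(u(z)-r)\}$. Then $Q_z(u(z)+r)=h_z(r)+\frac12\delta^nA(r)$. Adding $\rho$ and using (16) gives (9). Finally, $h_z$ is even, and it is a linear combination of translates of $A$ by at most $1/2$, with total absolute weight at most $2^n$. This gives (a) and, by (17), the rest of (b). □

*Proof of Proposition 5.1.* We may take $q=1$, letting further outcomes be independent and uniform on $[-1/2,1/2]$. Let $x=z/\sqrt p$, with $z$ uniform on $\{\pm1\}^p$. The $2^p$ values of $u(z)=\frac14\sum_{i=1}^p2^{-i}z_i$ are distinct and lie in $(-1/4,1/4)$. Choose a smooth function $H$, supported in this interval, that equals the constant $-\Pi(z)u(z)$ near $u(z)$ for each $z$. Define

$$f_0(y\mid z)=\mathbf 1\{|y-u(z)|\le1/2\},\qquad f_1(y\mid z)=f_0(y\mid z)+\tau\,\Pi(z)H'(y).$$

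For a small enough $\tau>0$, depending only on $p$, the function $f_1$ is a density with the same support as $f_0$, and it is at least $1/2$ there. Its distribution function at $(1+\tau)u(z)$ equals

$$\tfrac12+\tau u(z)+\tau\,\Pi(z)H\big((1+\tau)u(z)\big)=\tfrac12.$$

The conditional medians are therefore the distinct linear functions $u(z)$ and $(1+\tau)u(z)$, whose coefficient vectors have norm at most $(1+\tau)\sqrt{p/48}$. To make this at most one for every $p$, replace $u(z)$ by $u(z)/\sqrt p$ throughout, which leaves the argument unchanged.

Averaging over any one unobserved feature removes the perturbation. Thus $\chi_J^2=0$ for all $J$ with $|J|=p_0$, and Lemma A.3 applies for every $T$. □

*Proof of Proposition 5.2.* Here constants may depend on $p$, $q$ and $\mu$, and we may assume that $T$ is large. By dividing the sample among the outcomes, it suffices to treat $q=1$. Let $u=W_0^{\mathsf T}x$ and $\Sigma=\mathbb E(xx^{\mathsf T})$.

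For real $|\tau|\le1/4$, condition (2) gives $\mathbb E\cos(\tau\varepsilon)\ge\frac34\cos\frac14-\frac14$. By symmetry and independence, $\mathbb E\cos(\tau y)=\mathbb E\cos(\tau\varepsilon)\,\mathbb E\cos(\tau u)\ge1/3$. As in Kotlarski (1967), the error law cancels in a ratio:

$$R_i(\tau):=\frac{\mathbb E\{x_i\sin(\tau y)\}}{\mathbb E\cos(\tau y)}=\frac{\mathbb E\{x_i\sin(\tau u)\}}{\mathbb E\cos(\tau u)},\qquad R_i'(0)=(\Sigma W_0)_i.$$

The second ratio is analytic on the closed complex unit disk, where it is bounded by $\sinh(1)/\{2-\cosh(1)\}<3$. Its Taylor polynomial of degree $N$ therefore approximates it within $4^{-N}$ on $[-1/4,1/4]$.

Bernstein's inequality gives $|P'(0)|\le4N\max_{[-1/4,1/4]}|P|$ for polynomials $P$ of degree at most $N$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1/4,1/4]$, of total variation at most $4N$, with $\int P\,d\nu=P'(0)$ for all such $P$.

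Divide the examples evenly among the pairs of features, and observe the assigned pair together with $y$. Let $\hat\Sigma$ be the matrix of empirical second moments, so that $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le C/T$. Let $\hat R_i(\tau)$ be the empirical version of the first ratio, with its denominator raised to $1/3$ if it is smaller. Then $\mathbb E\{\hat R_i(\tau)-R_i(\tau)\}^2\le C/T$ for each $|\tau|\le1/4$. With $\hat b_i=\int\hat R_i\,d\nu$ and $N=\lceil\log T\rceil$, Minkowski's inequality gives

$$\mathbb E\|\hat b-\Sigma W_0\|^2\le CN^2(T^{-1}+16^{-N})\le C(\log T)^2/T.$$

Let $\hat W$ minimize $\|\hat\Sigma W-\hat b\|$ over $\|W\|\le1$. Comparing it with $W_0$ yields

$$\|\Sigma(\hat W-W_0)\|\le2\|\hat b-\Sigma W_0\|+2\|\hat\Sigma-\Sigma\|_F.$$

The result follows from $\mathcal E(\hat W)\le\|\Sigma(\hat W-W_0)\|^2/\mu$. □
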